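\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{Rmk}{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{One Probability, Two Union Bounds:\\
A Short Proof of the Space Bound for Membership Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A static membership filter stores $n$ items from a universe of size
$u=(\lambda+1)n$. It accepts all of them and may accept an $\epsilon$ fraction
of the rest. A theorem of Li et al.\ (2023) states that, for fixed $\epsilon$
and $\lambda$, the optimal space is $nf(\epsilon,\lambda)+o(n)$ bits, where $f$
is a difference of two entropy terms and obeys a chain rule. We give a shorter
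and more elementary proof. It computes one probability: the chance that the
stored set survives when items of the universe are deleted at random. One union
bound turns this probability into the lower bound, even when the false positive
rate is averaged over stored sets. Another shows that matching filters exist,
with the rate guaranteed for every stored set. The proof uses no binomial
estimate, no Jensen's inequality and no entropy inequality, and it determines
the optimal space to within $3\log_2(eu)$ bits.
\end{abstract}

\section{Introduction}

Membership filters let databases and network devices test whether an item
belongs to a set without storing the set in full~\cite{bloom}. The basic
question about them is how few bits they can use.

Let $S$ be a set of $n$ positive items in a universe that also has $\lambda n$
negative items. A filter for $S$ must accept every positive item, and may accept
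negative items at a \textbf{false positive rate} $\epsilon$. In 1978, Carter et
al.~\cite{carter} treated \textbf{exact membership} ($\epsilon=0$) and
\textbf{approximate membership} ($\lambda\to\infty$). The main theorem of Li et
al.~\cite[Theorem~2.1]{li} covers \textbf{general membership}: for fixed
$\epsilon$ and $\lambda$, the optimal static filter takes
$nf(\epsilon,\lambda)+o(n)$ bits, where
\begin{equation}\label{eq:f}
f(\epsilon,\lambda)=(\lambda+1)H\Big(\frac1{\lambda+1}\Big)
-(\epsilon\lambda+1)H\Big(\frac1{\epsilon\lambda+1}\Big)
\end{equation}
and $H$ is the binary entropy function.

In that theorem the rate is averaged over all sets $S$, so some filters may
accept far more than an $\epsilon$ fraction of the negative items. To handle
them, the proof in~\cite{li} splits the filters into two classes, applies
Stirling's formula uniformly over one class, proves a convexity property of an
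inverse function, and uses Jensen's inequality and two auxiliary limits. The
matching construction is only indicated. A later treatment~\cite{guo} works with
mutual information and rate--distortion theory.

\textbf{Our proof follows a single random experiment.} Delete random items from
the universe. When $S$ is intact and $j$ negative items remain, the next
deletion spares $S$ with probability $j/(j+n)$. Thus rejecting one more negative
item should cost $\log(1+n/j)$ bits. Two union bounds show that the sum of these
costs is both necessary and sufficient, up to a logarithmic term, and the sum is
a Riemann sum for
\[
n\int_{\epsilon\lambda}^{\lambda}\log\Big(1+\frac1t\Big)\,dt
= nf(\epsilon,\lambda).
\]

The contribution is this arrangement of the proof. The formula is not new, and
the individual tools are classical: the counting of~\cite{carter}, random
covering~\cite{erdos}, and Markov's inequality just above the mean, which
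Agarwala and Even~\cite{agarwala} used for filters with false negatives. As
in~\cite{li}, the theorem concerns static filters and stored bits only. The
construction is not efficient in time.

\medskip
\noindent$\bullet$ \textbf{Paper Organization and Key Contributions.}

\textbf{(A, \S\ref{sec:bound})} We prove both directions of the theorem from
scratch, with an explicit error term.

\textbf{(B, \S\ref{sec:chain})} We obtain the chain rule of~\cite{li} and
identify it with the product rule for conditional probabilities.

\textbf{(C, \S\ref{sec:general})} We extend the proof to filters with a shared
random seed and, for fixed $\epsilon$ and the average rate, to universes of any
size.

Section~\ref{sec:related} compares the argument with earlier ones.

\section{Chain Rule Theory}

\subsection{Definition and Notations}

Let $n$ and $\lambda n$ be positive integers, and let $\U$ be a universe of
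$u=(\lambda+1)n$ items. We identify a \textbf{filter} with the set of items that
it accepts. A \textbf{scheme} is a family $\mathscr F$ of filters, together with
a map $\sigma$ that assigns to each $n$-item set $S\subseteq\U$ a filter
$\sigma(S)\in\mathscr F$ containing $S$. Its \textbf{space} is
$\lceil\log|\mathscr F|\rceil$ bits, the length of a filter's name. Logarithms
are in base two, and $0\log0=0$.

Let $w(S)=|\sigma(S)\setminus S|$ count the false positives. The
\textbf{average rate} of the scheme is $\E[w(S)]/(\lambda n)$, where $S$ is a
uniformly random $n$-item set. This is the rate used in~\cite{li}. The
\textbf{worst-case rate} is $\max_S w(S)/(\lambda n)$, which is at least as
large. Table~\ref{tab:symbols} collects the notation.

\begin{table}[ht]
\centering
\begin{tabular}{c|l}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$n,\ \lambda n,\ u$ & Numbers of positive items, negative items and all items\\
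$\mathscr F,\ \sigma(S)$ & The family of filters, and the filter assigned to $S$\\
$w(S)$ & Number of false positives of $\sigma(S)$\\
$p_k$ & Probability that a random $(n+k)$-item set contains $S$\\
$\Phi(t)$ & $(t+1)H(1/(t+1))$\\
\bottomrule
\end{tabular}
\caption{Notation.}\label{tab:symbols}
\end{table}

\subsection{Space Lower Bound}\label{sec:bound}

\begin{theorem}[\textbf{Tight Space Bound}]\label{thm:main}
Let $\epsilon\in[0,1]$, and let $f$ be given by \eqref{eq:f}.
\begin{enumerate}
\item[(a)] Every scheme with average rate at most $\epsilon$ uses at least
$nf(\epsilon,\lambda)-3\log(eu)$ bits.
\item[(b)] Some scheme with worst-case rate at most $\epsilon$ uses at most
$nf(\epsilon,\lambda)+3\log(eu)$ bits.
\end{enumerate}
Hence, for fixed $\epsilon$ and $\lambda$, the optimal space is
$nf(\epsilon,\lambda)+O(\log n)$ under either rate.
\end{theorem}

\begin{proof}
We compute one probability, use it once in each direction, and take its
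logarithm.

\medskip\noindent\textbf{The probability.}
For an integer $0\le k\le\lambda n$, delete uniformly random items from $\U$,
one at a time, until a set $X$ of $n+k$ items remains. Fix $S$. While $S$ is
intact and $j$ negative items remain, the next deletion spares $S$ with
probability $j/(j+n)$. So
\begin{equation}\label{eq:p}
p_k:=\Prob[S\subseteq X]=\prod_{j=k+1}^{\lambda n}\frac{j}{j+n}.
\end{equation}
By symmetry, $p_k$ is also the probability that a uniformly random $S$ lies in a
fixed set of $n+k$ items.

\medskip\noindent\textbf{A union bound over filters.}
For (a), take $k=\lceil\epsilon\lambda n\rceil$ and a uniformly random $S$, so
that $\E[w(S)]\le k$. If $w(S)\le k$, then $S$ lies in a filter with at most
$n+k$ items, and each such filter contains $S$ with probability at most $p_k$.
Since $w(S)$ is a nonnegative integer and $k+1\le u$,
\[
1\le\E[k+1-w(S)]\le(k+1)\,\Prob[w(S)\le k]\le u\,|\mathscr F|\,p_k .
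\]
The space is therefore at least $\log(1/p_k)-\log u$.

\medskip\noindent\textbf{A union bound over sets.}
For (b), take $k=\lfloor\epsilon\lambda n\rfloor$ and
$b=\lceil\log(u/p_k)\rceil$, and draw $2^b$ independent copies of $X$. A fixed
$S$ lies in none of them with probability $(1-p_k)^{2^b}\le e^{-u}$. There are
at most $2^u<e^u$ sets $S$, so in some outcome every $S$ lies in a copy. Let
$\sigma(S)$ be such a copy. Then $w(S)=k$ for every $S$, and the space is at
most $b\le\log(1/p_k)+\log(2u)$.

\medskip\noindent\textbf{The logarithm.}
Put $\Phi(t)=(t+1)H(1/(t+1))=(t+1)\log(t+1)-t\log t$, so that
$f(\epsilon,\lambda)=\Phi(\lambda)-\Phi(\epsilon\lambda)$. The derivative
$\Phi'(t)=\log(1+1/t)$ is positive and decreasing. Comparing a monotone sum with
its integral gives
\begin{equation}\label{eq:sum}
\Phi(\lambda)-\Phi\Big(\frac{k+1}{n}\Big)
\le\frac1n\log\frac1{p_k}
=\frac1n\sum_{j=k+1}^{\lambda n}\Phi'\Big(\frac jn\Big)
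\le\Phi(\lambda)-\Phi\Big(\frac kn\Big).
\end{equation}
For both choices of $k$, the points $k/n$ and $(k+1)/n$ are within $2/n$ of
$\epsilon\lambda$. As $\Phi'$ decreases and $\Phi(0)=0$, the function $\Phi$
changes by at most $\Phi(1/n)$ over any interval of length $1/n$. Hence
\[
\Big|\log\frac1{p_k}-nf(\epsilon,\lambda)\Big|
\le 2n\,\Phi\Big(\frac1n\Big)
=2\log\Big((n+1)\Big(1+\frac1n\Big)^{n}\Big)\le2\log(eu),
\]
which completes both parts.
\end{proof}

\begin{Rmk}
The proof gives
\begin{equation}\label{eq:int}
f(\epsilon,\lambda)=\int_{\epsilon\lambda}^{\lambda}\log\Big(1+\frac1t\Big)\,dt .
\end{equation}
At $\epsilon=0$ this is the exact membership bound $\Phi(\lambda)$. For fixed
$\epsilon>0$ it tends to the approximate membership bound $\log(1/\epsilon)$ as
$\lambda\to\infty$, because the integrand is $(\log e)/t+O(t^{-2})$.
\end{Rmk}

\subsection{Chain Rule}\label{sec:chain}

Li et al.\ observed, by cancelling entropy terms, that a membership problem can
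be split into two stages at no cost to first order. The deletion experiment
shows why. Let $k\le k'\le\lambda n$, and pause when $n+k'$ items remain. If $S$
has survived so far, what follows is the same experiment in a universe with $k'$
negative items. Thus
\begin{equation}\label{eq:split}
p_k=\underbrace{\prod_{j=k'+1}^{\lambda n}\frac{j}{j+n}}_{\text{survive the first stage}}
\ \cdot\
\underbrace{\prod_{j=k+1}^{k'}\frac{j}{j+n}}_{\text{then survive the second}} .
\end{equation}
In the limit this becomes \cite[Theorem~2.2]{li}.

\begin{theorem}[\textbf{Chain Rule}]\label{thm:chain}
For $\lambda>0$ and $0\le\epsilon\le\epsilon'\le1$ with $\epsilon'>0$,
\[
f(\epsilon,\lambda)=f(\epsilon',\lambda)+f(\epsilon/\epsilon',\epsilon'\lambda),
\qquad
f(0,\lambda)=(\lambda+1)H\Big(\frac1{\lambda+1}\Big).
\]
\end{theorem}

\begin{proof}
Split the integral \eqref{eq:int} at $\epsilon'\lambda$. The second identity is
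\eqref{eq:f} at $\epsilon=0$.
\end{proof}

\begin{Rmk}
The two stages can actually be built. The construction in
Theorem~\ref{thm:main}(b), run with $k'$, accepts exactly $n+k'$ items. List
them in a fixed order and use them as the universe for a second run, which
leaves $k$ false positives. By \eqref{eq:split}, the two runs together take at
most $\log(1/p_k)+2\log(2u)$ bits.
\end{Rmk}

\section{Generalization}\label{sec:general}

This section gives two extensions. Theorems~\ref{thm:main} and~\ref{thm:chain}
do not depend on it.

\subsection{Random Seeds}

Suppose that a scheme depends on a shared random seed, which is independent of
$S$ and is not charged as space. Assume that for every seed it uses at most $b$
bits and has no false negatives. If its average rate is at most $\epsilon$ in
expectation over the seed, then it is at most $\epsilon$ for some fixed seed. So
the lower bound of Theorem~\ref{thm:main}(a) applies to $b$.

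Conversely, relabel $\U$ by a shared uniformly random permutation before
applying the scheme of part (b). For every fixed $S$, each fixed negative item
is then accepted with probability $k/(\lambda n)\le\epsilon$. The theorem
therefore also holds under the per-query guarantee usual for hashing-based
filters.

\subsection{Very Large Universes}

The error $3\log(eu)$ is $o(n)$ whenever $\log u=o(n)$. A different choice of
$k$ removes the dependence on $u$.

\begin{proposition}[\textbf{Uniformity in $\lambda$}]
Fix $\epsilon\in[0,1]$. For $n\ge2$, the least space of a scheme with average
rate at most $\epsilon$ is $nf(\epsilon,\lambda)+O(\log n)$, where the implied
constant depends only on $\epsilon$.
\end{proposition}

\begin{proof}
Recall that $n\Phi(1/n)\le\log(e(n+1))$. If $\epsilon=0$, the optimal scheme is
$\sigma(S)=S$. It has $1/p_0$ filters, and \eqref{eq:sum} gives the claim. Now
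let $\epsilon>0$ and $t=\epsilon\lambda$.

For the lower bound take $k=\min\{\lambda n,\lfloor(n+1)t\rfloor\}$. Since
$\E[w(S)]\le nt$, Markov's inequality gives $\Prob[w(S)\le k]\ge1/(n+1)$. The
union bound over filters then gives $|\mathscr F|\,p_k\ge1/(n+1)$.

For the upper bound take $k=\lfloor(n-1)t\rfloor$ and draw
$\lceil\ln(n/\epsilon)/p_k\rceil$ copies of $X$. In some outcome, at most an
$\epsilon/n$ fraction of the sets $S$ lie in no copy. Assign the filter $\U$ to
those sets, and a containing copy to each of the others. Then
$\E[w(S)]\le(n-1)t+(\epsilon/n)\lambda n=nt$ and
$|\mathscr F|\le(\ln(n/\epsilon)+2)/p_k$.

In both cases $k/n$ is within $1/n$ of a number $y$ with $|y-t|\le t/n$, and
\[
n\,|\Phi(y)-\Phi(t)|\le t\,\Phi'(t/2)=t\log(1+2/t)\le2\log e .
\]
So \eqref{eq:sum} gives $\log(1/p_k)=nf(\epsilon,\lambda)+O(\log n)$, uniformly
in $\lambda$.
\end{proof}

\section{Related Work}\label{sec:related}

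\subsection{Counting Arguments}

In 1978, Carter et al.~\cite{carter} bounded the number of sets that one filter
can serve. Our lower bound rests on their idea, and $p_k$ is the familiar ratio
$\binom{n+k}{n}/\binom un$. Writing it as a product over the \emph{rejected}
items puts $\epsilon$ and $\lambda$ into the limits of a single sum, so that
neither binomial coefficient has to be estimated.

Pagh and Rodler~\cite{pagh} (2001) extended the count to allow false negatives.
Dietzfelbinger and Pagh~\cite[Appendix~C]{dp} (2008) worked it out for finite
universes. Their argument uses a guarantee for each individual set, and so does
not directly cover the average rate of~\cite{li}. Agarwala and
Even~\cite[Theorem~10 and Corollary~13]{agarwala} (2024) studied filters with
false negatives only, and applied Markov's inequality at a threshold one error
above the mean. Our one-line treatment of the average rate is the same device
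applied to false positives.

The scheme in Theorem~\ref{thm:main}(b) is a covering design, and its random
construction is the standard one, found in Erd\H{o}s and Spencer~\cite{erdos}
(1974). The pairing of a volume bound with a random code is also standard in
lossy compression; see Kostina and Verd\'u~\cite{kostina} (2012).

\subsection{Information-Theoretic Arguments}

Hurley and Waldvogel~\cite{hurley} (2007) applied rate--distortion theory to
filters with a fixed proportion of positive items. Guo and
Li~\cite[Section~3]{guo} (2026) proved a rate--distortion theorem for general
error measures, from which the lower bound of~\cite{li} can be recovered. They
symmetrize the tester and bound its memory by the mutual information between an
item's label and its answer. Their result is more general than ours and has a
smaller error term in the lower bound. Their achievability lemma for a fixed
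proportion allows a small slack in both kinds of error, so it does not by itself
give zero false negatives.

The shortest other route that we know to the lower bound is the standard entropy
count, a form of which appears for $u/n\to\infty$ in Chen, Shen and
Yu~\cite[Lemma~3.1]{chen} (2026). One bounds the conditional entropy of $S$
given its filter by $\E\log\binom{|\sigma(S)|}{n}$, extends this logarithm to a
concave function of a real variable, applies Jensen's inequality, and estimates
two binomial coefficients. A construction must then be supplied separately. In
Section~\ref{sec:bound}, a union bound replaces the entropy and concavity steps,
one monotone sum replaces the estimates, and the same probability gives the
construction.

\section{Conclusion}\label{sec:conclusion}

Up to $O(\log u)$ bits, the optimal space of a static membership filter is
$\log(1/p_k)$, where $p_k$ is the probability that the positive set survives
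random deletion down to $k=\lfloor\epsilon\lambda n\rfloor$ negative items. Two
union bounds prove this. The entropy formula of Li et al.\ is the limiting value
of the logarithm, and their chain rule comes from pausing the deletions midway.

\end{document}
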